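\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[Weak Phase Retrieval from Pooled Measurements]{Weak Phase Retrieval in $\RR^m$ to Any Accuracy from $m+4$ Pooled Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak phase retrieval asks only for the phases of the coordinates of a signal. It was hoped that $m+1$ measurements would do this in $\RR^m$, but frames need at least $2m-2$ vectors. We show that the hoped-for saving does occur for pooled measurements, each of which is the $\ell^p$ norm of a finite group of frame coefficients, with $1\le p\le\infty$ not an even integer.
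(1) For every $\delta>0$, some $m+4$ pooled measurements determine the signs of every $x\in\RR^m$, up to a global sign and an error $\delta$ relative to $\norm{x}_1$. In $\CC^m$, some $3m$ determine the phases in the same sense. Recovering the signal itself takes at least $2m-O(\log m)$, respectively $4m-O(\log m)$, continuous measurements.
(2) For $\delta\le 1/6$, the counts $m+4$ and $3m$ are optimal among all continuous measurements, up to an additive $5$ and $O(\log m)$, respectively.
(3) For $\delta=0$, the number of norms needed in $\RR^m$ lies between $4m/3-O(\log m)$ and $13m/7+2$.
The constructions are topological and give no bound on the sizes of the pools.
\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, a signal has to be identified from measurements which carry no phase. The frame theoretic form of the problem goes back to Balan, Casazza and Edidin \cite{BCE}, who showed that $2m-1$ magnitudes $|\ip{x}{\phi}|$ are necessary and sufficient in $\RR^m$. Often a detector reports one number for a whole group of magnitudes. Taking the $\ell^2$ norm of each group leads to \textit{phase retrieval by projections} \cite{CCPW}. Taking the sum or the maximum leads to the \textit{pooling} operators of Bruna, Szlam and LeCun \cite{BSL}, who showed that $4m$ random pools determine all real signals. No choice of pools can improve much on frames. Projective spaces do not embed in low codimension, so about $2m$ real or $4m$ complex measurements are always needed; see \cite{HMW,WX} and Proposition~\ref{P:signal} below.

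\textit{Weak phase retrieval} asks only for the phases of the nonzero coordinates. It was introduced in \cite{BCNT} and studied in detail by Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain \cite{BCGJT}. They hoped that this smaller task could be done in $\RR^m$ with $m+1$ vectors, and proved instead that at least $2m-2$ are required. Later work classified the ambiguities left by such frames \cite{CA} and extended the notion to projections \cite{CARHD}. The question behind \cite{BCGJT} is whether phases are cheaper to measure than signals. We know of no earlier nonadaptive, continuous scheme, valid for all signals, in which they are cheaper by a constant factor.

We show that such schemes exist, and that the guess $m+1$ is right up to an additive constant if the magnitudes are pooled and an arbitrarily small error $\delta>0$ is allowed (Definition~\ref{D:delta}). The table gives the least number of measurements for each task.

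\medskip
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\RR^m$ & $\CC^m$\\ \hline
the signal & at least $2m-O(\log m)$ & at least $4m-O(\log m)$\\
phases, $0<\delta\le\frac16$ & $m-1$ to $m+4$ & $3m-O(\log m)$ to $3m$\\
signs, $\delta=0$ & $\frac43m-O(\log m)$ to $\frac{13}{7}m+2$ &
\end{tabular}
\end{center}
\medskip

The first row is the classical obstruction. In the second row, the upper bounds hold for $m\ge3$ and $\ell^p$ pooling with any $p\in[1,\infty]$ which is not an even integer, and they do not depend on $\delta$. The lower bounds hold for all continuous measurements. In the third row, the upper bound uses $p=\infty$ and $m\geq 6$, and the lower bound holds for all locally Lipschitz measurements. Thus even exact signs are cheaper than signals by a constant factor, but the error cannot be dropped from the bound $m+4$. Pooling cannot be dropped either, since real frames still need $2m-2$ vectors when $\delta\le1/6$. These are existence results. We count measurements, and we obtain neither a bound on the sizes of the pools nor an efficient decoder.

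The main step is to map projective space to a Euclidean space so that the points of each fiber have nearly the same phases. For a manifold of dimension $q$, the standard method of removing unwanted coincidences \cite{Ha} needs a target of dimension at least $3(q+1)/2$; see the survey \cite{Sk}. In the real case our target has dimension $q+4$, and fibers may have many points. We keep a generic map and move all the points of each fiber together by a homeomorphism of the source. The induction follows the engulfing method of Stallings \cite{St}, including the device of engulfing the shadows of intersections first. What we add is control of the sizes of the sets which must move together. The resulting Theorem~\ref{T:fibers} is an analogue, for prescribed fibers, of the embedding theorem for highly connected manifolds \cite{PWZ,Ir}.

Section~\ref{s:prelim} contains the definitions and the results we quote. In Section~\ref{s:aligned} we show that tuples of vectors with common phases form highly connected spaces. Section~\ref{s:fibers} constructs maps with prescribed fibers. The second and third rows of the table are proved in Sections~\ref{s:pooling} and~\ref{s:exact}. Section~\ref{s:remarks} ends with some remarks.

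\section{Preliminaries}\label{s:prelim}

In this section, we fix notation and collect the known results used later. We write $\HH^m$ for $\RR^m$ or $\CC^m$, always with $m\ge3$, and $\PP(\HH^m)$ for its projective space. We put $[k]=\{1,\ldots,k\}$, and $\alpha(d)$ is the number of ones in the binary expansion of $d$.

\begin{definition}
A {\bf measurement map} with $n$ measurements is a continuous map $M:\HH^m\to\RR^n$ such that $M(\theta x)=M(x)$ whenever $|\theta|=1$. It is an {\bf $\ell^p$ pooling map} if there are finite frames $\Phi_1,\ldots,\Phi_n$ for $\HH^m$ with
\[ M_j(x)=\big\|(\ip{x}{\phi})_{\phi\in\Phi_j}\big\|_p,\qquad j\in[n].\]
\end{definition}

Each pooled measurement is a norm on $\HH^m$. A {\bf phase pattern} is a vector $\sigma\in\HH^m$ with $|\sigma_i|=1$ for all $i$. For any $x$ we have
\[ \min_{|\theta|=1}\sum_{x_i\ne0}|x_i|\,\big|\mathrm{phase}(x_i)-\theta\sigma_i\big|^2=2\big(\norm{x}_1-|\ip{x}{\sigma}|\big),\]
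which suggests the following way to measure an error in the phases.

\begin{definition}\label{D:delta}
Let $0\le\delta<1$. A measurement map $M$ does {\bf $\delta$-weak phase retrieval} if for every $w\in\RR^n$ there is a phase pattern $\sigma$ such that
\[ |\ip{x}{\sigma}|\ge(1-\delta)\norm{x}_1\quad\mbox{for all $x$ with } M(x)=w.\]
\end{definition}

In the real case, this means that after a global change of sign, the coordinates to which $\sigma$ gives the wrong sign have total modulus at most $\delta\norm{x}_1/2$.

Recall from \cite{BCGJT} that $x$ and $y$ {\bf weakly have the same phase} if there is a $|\theta|=1$ with $\theta x_i\overline{y_i}\ge0$ for all $i$. A frame does {\bf weak phase retrieval} if this holds whenever the frame coefficients of $x$ and $y$ have the same magnitudes. For frames, this is the case $\delta=0$ of our definition.

\begin{proposition}
A frame $\Phi$ does weak phase retrieval if and only if $M(x)=(|\ip{x}{\phi}|)_{\phi\in\Phi}$ does $0$-weak phase retrieval.
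\end{proposition}

\begin{proof}
The ``if'' part is immediate. Conversely, let $M(x)=M(y)$, where the supports of $x$ and $y$ meet. We may assume that $x_i\overline{y_i}\ge0$ for all $i$. For real $t$ we have $M(x-ty)=M(y-tx)$, and
\[ (x_i-ty_i)\overline{(y_i-tx_i)}=(1+t^2)x_i\overline{y_i}-t(|x_i|^2+|y_i|^2).\]
For small $t>0$ this is positive on the common support and negative where exactly one of $x_i,y_i$ vanishes. Hence the supports are equal. So two vectors in a fiber of $M$ either have disjoint supports, or have the same support and the same phases up to a scalar. We can therefore define $\sigma$ on each support separately.
\end{proof}

Our lower bounds use four classical theorems.

\begin{theorem}\label{T:classical}
The following hold.
\begin{enumerate}
\item \cite{Ha} Let $X$ be a closed smooth $q$-manifold and $2n\ge3(q+1)$. If there is a continuous $F:\{(x,y)\in X^2:x\ne y\}\to S^{n-1}$ with $F(y,x)=-F(x,y)$, then $X$ embeds smoothly in $\RR^n$.
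\item \cite{AH} $\CC P^d$ does not embed smoothly in $\RR^{4d-2\alpha(d)}$.
\item \cite{Da} $\RR P^{2(l+\alpha(l)-1)}$ does not immerse in $\RR^{4l-2\alpha(l)}$. Consequently, if $\RR P^d$ immerses in $\RR^n$, then $n\ge 2d-O(\log d)$.
\item \cite{AGJ} If $n>d$ and there is a continuous map $S^d\times S^d\to S^n$ which is odd in each variable, then $\RR P^d$ immerses in $\RR^n$.
\end{enumerate}
\end{theorem}

The next proposition is the continuous form of the lower bounds in \cite{HMW,WX}. It applies to any measurement map which recovers signals, even roughly.

\begin{proposition}\label{P:signal}
Let $f:\PP(\HH^m)\to\RR^n$ be continuous and take different values on any two orthogonal lines. Then $n\ge2m-O(\log m)$ in the real case, and $n\ge4m-3-2\alpha(m-1)$ in the complex case if $m\ge9$.
\end{proposition}

\begin{proof}
For distinct rank one projections $P,Q$, the eigenlines $L_+$ and $L_-$ of $P-Q$ with positive and negative eigenvalue are orthogonal. Normalizing $f(L_+)-f(L_-)$ gives a map as in Theorem~\ref{T:classical}(1), for $n$ and for every larger dimension. Now apply parts (2) and (3). In the complex case, note that $2(4d-2\alpha(d))\ge3(2d+1)$ for $d=m-1\ge8$.
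\end{proof}

We use the basic theory of semialgebraic sets freely \cite{BCR}. A {\bf Nash} manifold or map is one which is smooth and semialgebraic. Viewed as the set of rank one projections, $\PP(\HH^m)$ is a closed Nash manifold. A set of negative dimension is empty.

By {\bf general position} we mean the following consequence of the formula for the dimension of fibers. Consider a semialgebraic condition on pairs $(b,u)$, where $b\in B$ and $u$ ranges over an open ball. Suppose that for each $b$, the $u$ satisfying it form a set of codimension at least $c$. Then for generic $u$, that is, for $u$ outside a set of lower dimension, the $b$ satisfying it form a set of dimension at most $\dim B-c$.

\section{Aligned Vectors}\label{s:aligned}

In this section, we study the topology of the relation of having common phases.

\begin{definition}
A family of vectors in $\HH^m$, or of the lines they span, is {\bf aligned} if there is a phase pattern $\sigma$ with $|\ip{x}{\sigma}|=\norm{x}_1$ for every vector $x$ in the family.
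\end{definition}

Two operations preserve alignment:
\begin{itemize}
\item[(A1)] multiplying individual coordinates of the members by nonnegative numbers;
\item[(A2)] changing one member arbitrarily on the coordinates where all the others vanish.
\end{itemize}
In particular, disjointly supported vectors are aligned. In \cite{BCGJT} such pairs appear as the ambiguities of weak phase retrieval frames. Here they are the source of the saving, through the next lemma.

\begin{lemma}\label{L:connected}
Let $\mathcal G$ be a collection of subsets of $[k]$. Let $Y_{\mathcal G}$ be the space of $k$-tuples $(x_1,\ldots,x_k)$ of nonzero vectors in $\HH^m$ such that $\{x_i\}_{i\in S}$ is aligned for every $S\in\mathcal G$. If $0\le r\le m-k-1$, then every continuous map $S^r\to Y_{\mathcal G}$ extends to the disc $D^{r+1}$.
\end{lemma}

\begin{proof}
\noindent{\bf Step 1:} Let $(K,L)$ be a finite polyhedral pair with $\dim K\le e$, and let $x:K\to Y_{\mathcal G}$ have at most $e+k$ nonzero entries in total at each point of $L$. We claim that $x$ is homotopic, relative to $L$, to a map with at most $e+k$ nonzero entries at each point of $K$.

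The normalized moduli $\mu=(|x_i|/\norm{x_i}_1)_{i\in[k]}$ map $K$ to a product of $k$ simplices. The $e$-skeleton of this polytope consists of the points with at most $e+k$ nonzero entries. Take the faces of dimension greater than $e$ in decreasing order of dimension. Perturb the map inside the open face so that it misses a point, and project radially from that point to the boundary of the face. The result is a map $\mu'$ into the $e$-skeleton which equals $\mu$ on $L$, and whose entries vanish wherever those of $\mu$ do. Replace $\mu$ by $(1-t)\mu+t\mu'$, keeping the phases and the norms $\norm{x_i}_1$. This is continuous, and it stays in $Y_{\mathcal G}$ by (A1).

\medskip
\noindent{\bf Step 2:} We use induction on $k$, the case $k=0$ being trivial. Let $x:S^r\to Y_{\mathcal G}$. By Step 1, we may assume that $x$ has at most $r+k$ nonzero entries at each point. Put $\mathcal G'=\{S\setminus\{k\}:S\in\mathcal G\}$. By induction, $x'=(x_1,\ldots,x_{k-1})$ extends to a map $D^{r+1}\to Y_{\mathcal G'}$. By Step 1 again, we may take the extension to have at most $(r+1)+(k-1)=r+k$ nonzero entries at each point. Finally, replace every modulus $c$ by $\max(c-\eta,0)$, with $\eta>0$ so small that no vector becomes zero. This changes $x$ by a homotopy, and an entry which vanished at a point now vanishes near it.

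Let $V_j\subset D^{r+1}$ be the open set of points near which the $j$th coordinates of $x_1,\ldots,x_k$ vanish, wherever these vectors are defined. Since $r+k<m$, the sets $V_1,\ldots,V_m$ cover the disc. Let $y=(y_1,\ldots,y_m)$ be a subordinate partition of unity, viewed as a nonzero vector in $\HH^m$. By (A2), $(x',y)$ maps the disc into $Y_{\mathcal G}$. On $S^r$, the support of $y$ misses the supports of all the $x_i$. So $(x',(1-t)x_k+ty)$ is a homotopy in $Y_{\mathcal G}$ from $x$ to $(x',y)$.
\end{proof}

We will need an open version of this property. Let $X$ be a space and $\ell\ge2$. For $x\in X^k$ and $a\in[k]^\ell$, write $x_a=(x_{a_1},\ldots,x_{a_\ell})$. For $C\subset X^\ell$ and $G\subset[k]^\ell$, put
\[ C_G=\{x\in X^k: x_a\in C\mbox{ for all }a\in G\}.\]
The {\bf diagonal} of $X^\ell$ is the set of constant tuples.

\begin{definition}
Let $\gamma\ge0$ be an integer. An open set $C\subset X^\ell$ containing the diagonal is {\bf $\gamma$-flexible} if the following holds whenever $k\ge2$, $G_0\subset G\subset[k]^\ell$ and $0\le r\le\gamma-k$: every map $(D^r,\partial D^r)\to(C_{G_0},C_G)$ is homotopic in $C_{G_0}$, relative to $\partial D^r$, to a map into $C_G$.
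\end{definition}

\begin{corollary}\label{C:flexible}
Let $X=\PP(\HH^m)$, and let $Z\subset X^\ell$ be the set of aligned tuples. For all sufficiently small $\epsilon>0$, the open $\epsilon$-neighborhood $C$ of $Z$ is $\gamma$-flexible for every $\gamma\le m-1$.
\end{corollary}

\begin{proof}
A map $(D^r,\partial D^r)\to(Z_{G_0},Z_G)$ lifts to tuples of nonzero vectors, since bundles over a disc are trivial. The preimages of $Z_{G_0}$ and $Z_G$ are both spaces as in Lemma~\ref{L:connected}. If $r\le m-k-1$, the boundary of the lift therefore bounds a disc in the smaller space, and the two discs are homotopic relative to their boundary in the larger one. So the pairs $(Z_{G_0},Z_G)$ have the required property.

The set $Z$ is compact and semialgebraic. Put $\psi_G(x)=\max_{a\in G}\mathrm{dist}(x_a,Z)$, so that $Z_G=\{\psi_G=0\}$ and $C_G=\{\psi_G<\epsilon\}$. For a nonnegative continuous semialgebraic function $\psi$ on a compact set, the inclusion $\{\psi=0\}\subset\{\psi<\epsilon\}$ is a homotopy equivalence for small $\epsilon$. This is a standard consequence of semialgebraic triviality and triangulation \cite[Chapter 9]{BCR}. Only finitely many $G$ occur with $k\le m$, so one $\epsilon$ serves for all of them.
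\end{proof}

\section{Maps with Prescribed Fibers}\label{s:fibers}

In this section, $X\subset\RR^D$ is a closed Nash manifold of dimension $q$, and we fix integers $\ell\ge2$ and $0\le\gamma\le q-2$. Homeomorphisms of $X$ act on $X^\ell$ entry by entry. We call the image of $C\subset X^\ell$ under such a homeomorphism a {\bf copy} of $C$. A copy of a $\gamma$-flexible set is $\gamma$-flexible. Our aim is the following theorem.

\begin{theorem}\label{T:fibers}
Let $C\subset X^\ell$ be $\gamma$-flexible, where $\gamma\le q-2$, and let $n=2q-\gamma+2$. Then there is a continuous map $f:X\to\RR^n$, whose fibers have at most $\max(\gamma,1)$ points, such that
\[ f(x_1)=\cdots=f(x_\ell)\quad\mbox{implies}\quad(x_1,\ldots,x_\ell)\in C.\]
\end{theorem}

We need some terminology for the induction. A {\bf relation} is a compact semialgebraic set $E\subset X^\ell$ containing the diagonal. Join two points of $X$ if they occur in a common tuple of $E$. The components of this graph which have at least two points are the {\bf clusters} of $E$. If $A\subset E$ is another relation, a cluster of $E$ is {\bf unfinished} if it contains the entries of a tuple in $E\setminus A$. For $s\ge2$, let $N_s(E)$ be the union of the clusters with at least $s$ points, and let $W_s(E,A)$ be the union of the unfinished clusters with at least $s$ points.

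\begin{proposition}\label{P:engulf}
Let $A\subset E$ be relations such that
\begin{equation}\label{E:sparse}
\dim N_s(E)\le\gamma+1-s,\qquad \dim W_s(E,A)\le\gamma-s\qquad\mbox{for all }s\ge2.
\end{equation}
If a $\gamma$-flexible set $C$ contains $A$, then some copy of $C$ contains $E$.
\end{proposition}

The sets $N_s(E)$ are always semialgebraic. The first condition in \eqref{E:sparse} bounds the sizes of the clusters by $\gamma+1$, so the other sets we form from clusters are semialgebraic as well.

\begin{proof}
We use induction on $r=\dim W_2(E,A)$. If $W_2(E,A)$ is empty, then $E=A$. Assume that $r\ge0$, and that the proposition holds for all pairs of relations with a smaller value of $r$.

\medskip
\noindent{\bf Step 1: Reduction to one cube of clusters.}
List the points of each unfinished cluster in the lexicographic order of $\RR^D$. The lists of length $k$ form a semialgebraic set $Q_k\subset X^k$ of dimension at most $\gamma-k$. Let $Q$ be the disjoint union of the $Q_k$. Evaluation is a continuous semialgebraic bijection from the union of the sets $Q_k\times[k]$ onto $W_2(E,A)$, so $\dim Q=r$. By stratifying, we find a subset $P\subset Q$ with $\dim(Q\setminus P)<r$ and the following properties:
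\begin{itemize}
\item $P$ is a finite disjoint union of cells, each open in $Q$ and Nash diffeomorphic to $\RR^r$;
\item on each cell, the maps $x\mapsto x_i$ are immersions, and the sets $G=\{a:x_a\in E\}$ and $G_0=\{a:x_a\in A\}$ are constant;
\item the inverse of evaluation is continuous at every point of a cluster in $P$.
\end{itemize}
For $P'\subset P$, let $T(P')$ be the set of tuples in $E\setminus A$ whose cluster belongs to $P'$. If $P'$ is open, the last property shows that $T(P')$ is open in $E$.

Thus $E\setminus T(P)$ is a relation. Together with $A$ it satisfies \eqref{E:sparse}, and its unfinished clusters fill a set of dimension less than $r$. By induction, we may replace $C$ by a copy containing $E\setminus T(P)$. The compact set $E\setminus C$ then lies in $\bigcup_jT(\Int\Delta_j)$ for suitable closed cubes $\Delta_j$, one in each cell. (If $r=0$, a cube is a point with empty boundary.) Put
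\[E_j=E\setminus\bigcup_{i>j}T(\Int\Delta_i).\]
Then $E_0\subset C$. It is enough to show that if $C$ contains $E_{j-1}$, then a copy of $C$ contains $E_j$.

Write $E_-=E_{j-1}$, $E_+=E_j$ and $\Delta=\Delta_j$, and let $x(z)=(x_1(z),\ldots,x_k(z))$ be the cluster with parameter $z\in\Delta$. Then
\begin{equation}\label{E:r}
r\le\gamma-k\le q-4.
\end{equation}
Every tuple in $E_+\setminus E_-$ is of the form $x(z)_a$ with $a\in G$. For $z\in\Int\Delta$, we have $x(z)_a\in E_-$ if and only if $a\in G_0$. For $z\in\partial\Delta$, we have $x(z)_a\in E_-$ for all $a\in G$.

\medskip
\noindent{\bf Step 2: A generic track.}
The map $x$ sends $(\Delta,\partial\Delta)$ into $(C_{G_0},C_G)$. Put $J=[-1,2]$. By flexibility and \eqref{E:r}, there is a continuous $F:\Delta\times J\to C_{G_0}$ with $F(\Delta\times\{1\})\subset C_G$, and with $F(z,t)=x(z)$ whenever $t\le1/2$ or $z\in\partial\Delta$. Let $\rho$ be the nearest point retraction of a neighborhood of $X$ onto $X$; it is a Nash submersion. For polynomial maps $u_i:\RR^{r+1}\to\RR^D$ close to $(F_i-x_i)/t$ on $\Delta\times J$, define the track
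\[ \Gamma_i(z,t)=\rho\big(x_i(z)+t\,u_i(z,t)\big),\qquad i\in[k].\]
For any sufficiently large bound on the degree, there is an open ball of tuples $u=(u_i)$ for which $\Gamma=(\Gamma_i)$ satisfies
\begin{equation}\label{E:track}
\Gamma(\Delta\times J)\subset C_{G_0},\qquad \Gamma\big((\partial\Delta\times J)\cup(\Delta\times\{1\})\big)\subset C_G.
\end{equation}
For $B\subset\Delta\times J$, let $\Gamma_G(B)=\{\Gamma(z,t)_a:(z,t)\in B,\ a\in G\}$. Consider the relation $\widehat E=E\cup\Gamma_G(\Delta\times J)$. Its clusters are unions of {\bf pieces}. The old pieces are the clusters of $E$. The new pieces are the lists $\Gamma(z,t)$ with $t\ne0$, regarded as different for different $(z,t)$. Let $N$ be the closure of $N_2(E)$, so that $\dim N\le\gamma-1\le q-3$.

We claim that for a large degree and generic $u$ the following hold.
\begin{itemize}
\item[(a)] For $s\ge2$, the clusters of $\widehat E$ with at least $s$ points and at least two pieces fill a set of dimension at most $\gamma-s$.
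\item[(b)] There is a compact semialgebraic $\Delta_0\subset\Delta$ with $\dim\Delta_0\le r-2$ such that $(i,z,t)\mapsto\Gamma_i(z,t)$ is an injective immersion on $[k]\times(\Delta\setminus\Delta_0)\times J$, and takes values in $N$ there only when $t=0$.
\end{itemize}

To prove (a), it is enough to treat $s\le\gamma+2$. Take a point of such a cluster. There are distinct pieces $K_1,\ldots,K_j$, with $2\le j\le s+1$, such that $K_1$ contains the point, each later piece meets an earlier one, and the union has at least $s$ points. If $k_i$ is the length of the list $K_i$, then $\sum_ik_i\ge s+j-1$. For each $i\ge2$, record one equality between an entry of $K_i$ and an entry of an earlier piece. There are finitely many combinatorial types of such data, and we fix one.

The $j-1$ equalities form a forest on the entries. Each tree contains at most one entry of an old piece, because its entries belong to different pieces and old pieces are disjoint. All other entries are values $\Gamma_i(z,t)$ at distinct triples $(i,z,t)$ with $t\ne0$. By polynomial interpolation, these values depend submersively on $u$. So, when the old pieces and the parameters of the new ones are fixed, the equalities impose codimension $(j-1)q$ on $u$. By \eqref{E:sparse} and \eqref{E:r}, the piece $K_i$ varies in a family of dimension at most $\gamma+1-k_i$. By general position, the solutions form a set of dimension at most
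\[ \sum_{i=1}^j(\gamma+1-k_i)-(j-1)q\le\gamma+1-s-(j-1)(q-\gamma)\le\gamma-s.\]

For (b), general position shows that the parameters $(z,t)$ with $t\ne0$ and $\Gamma_i(z,t)\in N$ form a set of dimension at most $(r+1)+(q-3)-q=r-2$. Coincidences between two distinct triples with nonzero times have dimension at most $2(r+1)-q\le r-2$. At any given $(z,t)$, the failure of $\Gamma_i$ to be an immersion imposes codimension $q-r\ge4$ on $u$. Indeed, for $t\ne0$ the $1$-jet of $\Gamma_i$ varies submersively. For $t=0$ the vector $\partial_t\Gamma_i$ does, and $x_i$ is an immersion. Let $\Delta_0$ be the closure of the set of all $z$ involved in any of these events. Since the points $x_i(z)$ are distinct and lie in $N$, (b) follows.

\medskip
\noindent{\bf Step 3: Engulfing the track over $\Delta_0$.}
Define relations $A'\subset E'\subset\widehat E$ by
\begin{align*}
A'&=E_-\cup\Gamma_{G_0}(\Delta\times J)\cup\Gamma_G\big((\partial\Delta\times J)\cup(\Delta\times\{1\})\big),\\
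E'&=A'\cup\Gamma_G(\Delta_0\times J).
\end{align*}
By \eqref{E:track}, $A'\subset C$. We check \eqref{E:sparse} for this pair. The pieces with at least $s$ points fill a set of dimension at most $\gamma+1-s$. With (a), this gives $\dim N_s(E')\le\gamma+1-s$.

An unfinished cluster of $E'$ with at least $s$ points lies in a cluster of $\widehat E$ which contains a piece $\Gamma(z,t)$ with $z\in\Delta_0$; this piece is old if $t=0$. If there is a second piece, then (a) applies. Otherwise $s\le k$, and the cluster lies in $\bigcup_i\Gamma_i(\Delta_0\times J)$, which has dimension at most $r-1\le\gamma-s$. So \eqref{E:sparse} holds.

Moreover, every unfinished cluster is finite and meets $\bigcup_i\Gamma_i(\Delta_0\times J)$. Hence $\dim W_2(E',A')\le r-1$. By induction, we may replace $C$ by a copy containing $E'$. We still have $E_-\subset C$ and \eqref{E:track}, and now also $\Gamma(\Delta_0\times J)\subset C_G$.

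\medskip
\noindent{\bf Step 4: A push along the remaining track.}
The $z$ for which $\Gamma(\{z\}\times J)\not\subset C_G$ form a compact subset of $\Delta^*=\Delta\setminus(\Delta_0\cup\partial\Delta)$. Choose a continuous $\chi:\Delta\to[0,1]$ which equals $1$ on this set and has compact support $S\subset\Delta^*$. Then
\begin{equation}\label{E:goal}
\Gamma(z,\chi(z))\in C_G\quad\mbox{for all }z\in\Delta.
\end{equation}
Choose a compact neighborhood $S'$ of $S$ and an open set $\Omega\supset S'$ with $\overline\Omega\subset\Delta^*$.

By (b), the track over $\overline\Omega$ has a tubular neighborhood, and its normal bundle is pulled back from $t=0$. So there are a Euclidean vector bundle $\nu$ over $[k]\times\overline\Omega$ and an embedding
\[ \Psi:\{v\in\nu:|v|\le1\}\times J\to X,\qquad \Psi(0_{(i,z)},t)=\Gamma_i(z,t).\]
Write $z(v)$ for the point of $\overline\Omega$ below $v$. The part of the tube with $z(v)\in\Omega$, $|v|<1$ and $-1<t<2$ is open in $X$.

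For each $\eta>0$ there is an $\eta'\in(0,\eta/2]$ with the following property.
\begin{itemize}
\item[$(*)$] If a nonconstant tuple of $E$ has an entry $\Psi(v,t)$ with $z(v)\in S'$ and $|v|\le\eta'$, then each of its entries is of the form $\Psi(v',t')$ with $|v'|\le\eta$, $|t'|\le\eta$ and $|z(v')-z(v)|\le\eta$.
\end{itemize}
Indeed, a limit of such tuples as $\eta'\to0$ belongs to $E$ and has an entry $\Gamma_i(z,t)\in N$ with $z\in S'$. By (b), $t=0$. So all entries of the limit lie in the cluster $x(z)$, which is in the open part of the tube. Now $(*)$ follows by compactness.

Put $\epsilon_0=1/2$, and let $\epsilon_{h+1}$ be the number $\eta'$ given by $(*)$ for $\eta=\epsilon_h$. For an integer $L\ge1$, let $\beta_L:[0,1]\to[0,1]$ be continuous and nonincreasing, with $\beta_L(\epsilon_{L+h})=h/L$ for $0\le h\le L$. Define
\[ H_L(\Psi(v,t))=\Psi\Big(v,\ t+\chi(z(v))\,\beta_L(|v|)\min\big(1+t,\,1-\tfrac t2\big)\Big),\]
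and let $H_L$ be the identity off the tube. The new time is a strictly increasing function of $t$ which fixes the ends of $J$, and only points in the open part of the tube are moved. So $H_L$ is a homeomorphism of $X$.

\medskip
\noindent{\bf Step 5: For large $L$, we have $H_L(E_+)\subset C$.}
The points $x_i(z)$ with $z\notin\Omega$ form a compact set which misses the track over $S$, so they are fixed by $H_L$ for large $L$. Then $H_L(x(z))=\Gamma(z,\chi(z))$ for all $z\in\Delta$. By \eqref{E:goal}, $H_L$ maps $E_+\setminus E_-$ into $C$.

Suppose that for infinitely many $L$ there is an $e_L\in E_-$ with $H_L(e_L)\notin C$. Then $e_L$ is nonconstant and one of its entries is moved. This entry has $z(v)\in S$ and $|v|\le\epsilon_L$. By $(*)$, for large $L$ all entries of $e_L$ lie in the tube over $S'$. Apply $(*)$ to the entry with the smallest $|v|$. If this value is in $(\epsilon_{h+1},\epsilon_h]$, then all the values of $|v|$ are in $(\epsilon_{h+1},\epsilon_{h-1}]$. If it is zero, then they are all zero. In either case, the values of $\beta_L(|v|)$ at the entries of $e_L$ differ by at most $2/L$.

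Along a subsequence, these values have a common limit $c\in[0,1]$, and $e_L$ converges to a tuple $x(z)_a$ with $z\in S$. Since $E_-$ is closed and $z\in\Int\Delta$, we have $a\in G_0$. But then $H_L(e_L)$ converges to $\Gamma(z,c\chi(z))_a$, which lies in the open set $C$ by \eqref{E:track}. This is a contradiction. So the copy $H_L^{-1}(C)$ contains $E_+$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:fibers}]
Let $g:X\to\RR^n$ be a generic polynomial map of large degree. By general position, for $2\le s\le\gamma+2$ the $s$-tuples of distinct points with a common image form a set of dimension at most
\[ sq-(s-1)n=q-(s-1)(q-\gamma+2)\le\gamma-s.\]
In particular, the fibers of $g$ have at most $\max(\gamma,1)$ points. Let $A$ be the diagonal and $E=\{x\in X^\ell:g(x_1)=\cdots=g(x_\ell)\}$. The clusters of $E$ are fibers of $g$, so \eqref{E:sparse} holds. By Proposition~\ref{P:engulf}, $E\subset H(C)$ for some homeomorphism $H$. Take $f=g\circ H$.
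\end{proof}

\section{Weak Phase Retrieval by Pooling}\label{s:pooling}

In this section, we prove the main result and show that it is close to optimal. The following lemma turns continuous functions into pooled measurements at the cost of one extra measurement.

\begin{lemma}\label{L:pool}
Let $1\le p\le\infty$, where $p$ is not an even integer. Every continuous $f:\PP(\HH^m)\to\RR^n$ is a uniform limit of maps $f'$ with the following property: there is an $\ell^p$ pooling map $M$ with $n+1$ measurements such that $M(x)$ determines $f'([x])$ for all $x\ne0$.
\end{lemma}

\begin{proof}
First let $p<\infty$, and work on the Euclidean unit sphere. In the real case, an even signed measure which annihilates all the functions $|\ip{\cdot}{\phi}|^p$ is zero \cite{Ne}. Hence these functions span a dense subspace of the even continuous functions. In the complex case, apply this in $\RR^{2m}$ and average over $x\mapsto\theta x$. The average of $|\mathrm{Re}\,\ip{\theta x}{\phi}|^p$ is a constant multiple of $|\ip{x}{\phi}|^p$, so we get density in the phase invariant continuous functions.

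Approximate $f_j$ by $P_j-Q_j$, where $P_j$ and $Q_j$ are finite sums of functions $|\ip{\cdot}{\phi}|^p$. Let $R$ be another such sum which is uniformly close to $1$; a Riemann sum for a rotation invariant integral over $\phi$ will do. For $\lambda>0$, define pooled measurements $M_0,\ldots,M_n$ by
\[ M_0^p=\lambda R+\sum_{i}Q_i,\qquad M_j^p=\lambda R+P_j+\sum_{i\ne j}Q_i.\]
The function $f'_j=\lambda(M_j^p/M_0^p-1)$ depends only on $[x]$, and it tends uniformly to $(P_j-Q_j)/R$ as $\lambda\to\infty$.

For $p=\infty$, carry out the construction for $p=1$ and fix $\lambda$. Then approximate each norm $M_j$ by $\max_{\phi\in\Phi_j}|\ip{\cdot}{\phi}|$, where $\Phi_j$ is a fine finite net in its dual unit ball.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{T:main}
Let $m\ge3$, $0<\delta<1$ and $1\le p\le\infty$, where $p$ is not an even integer. Then $\delta$-weak phase retrieval is done by an $\ell^p$ pooling map with $m+4$ measurements in $\RR^m$, and by one with $3m$ measurements in $\CC^m$.
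\end{theorem}

\begin{proof}
Let $X=\PP(\HH^m)$ and $\ell=m$. For a phase pattern $\sigma$, put
\[U_\sigma=\{[x]\in X:|\ip{x}{\sigma}|>(1-\delta)\norm{x}_1\}.\]
Take $C$ from Corollary~\ref{C:flexible}. By uniform continuity, we may take $\epsilon$ so small that the entries of each tuple in $C$ lie in a common $U_\sigma$. Apply Theorem~\ref{T:fibers} with
\[ (q,\gamma,n)=\begin{cases}(m-1,\ m-3,\ m+3)&\mbox{in the real case},\\ (2m-2,\ m-1,\ 3m-1)&\mbox{in the complex case}.\end{cases}\]
We get a map $f:X\to\RR^n$ whose fibers have at most $m$ points. So each fiber lies in some $U_\sigma$.

The open sets $\RR^n\setminus f(X\setminus U_\sigma)$ therefore cover the compact set $f(X)$. Let $\eta$ be a Lebesgue number of this cover. If $f'$ is uniformly within $\eta/3$ of $f$, then $f$ maps each fiber of $f'$ to a set of diameter less than $\eta$. So each fiber of $f'$ lies in some $U_\sigma$. Take such an $f'$, together with its pooling map $M$, from Lemma~\ref{L:pool}. Since $M(x)=0$ only for $x=0$, this map does $\delta$-weak phase retrieval.
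\end{proof}

\subsection{Real Case}

The first part of the next result shows that $m+4$ is within five of the best possible. The second part is a robust form of the bound in \cite{BCGJT}, and starts from the same partition argument. It shows that the saving does not come from the error alone.

\begin{proposition}\label{P:reallower}
Let $0\le\delta\le1/6$, and let $M:\RR^m\to\RR^n$ do $\delta$-weak phase retrieval.
\begin{enumerate}
\item We have $n\ge m-1$.
\item If $M(x)=(|\ip{x}{\phi_j}|)_{j=1}^n$, then $n\ge2m-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If $n\le m-2$, the Borsuk--Ulam theorem gives $\xi\in\RR^{m-1}$ with $\norm{\xi}_1=1$ and $M(1,\xi)=M(1,-\xi)$. For every phase pattern $\sigma$,
\[ |\ip{(1,\xi)}{\sigma}|+|\ip{(1,-\xi)}{\sigma}|=2<4(1-\delta),\]
which is a contradiction.

(2) For vectors $a,b$ of $\ell^1$ norm one, put $d(a,b)=\sum_i\big||a_i|-|b_i|\big|$. Then $\norm{a+b}_1+\norm{a-b}_1=2+d(a,b)$. Suppose $n\le2m-3$, and split the vectors into groups of sizes at most $m-1$ and $m-2$. Choose $x$ orthogonal to the first group with $\norm{x}_1=1$, and a plane $Y$ orthogonal to the second. For $y\in Y$ with $\norm{y}_1=1$ we have $M(x+y)=M(x-y)$. So for some $\sigma$,
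\[ \tfrac56\big(2+d(x,y)\big)\le|\ip{x+y}{\sigma}|+|\ip{x-y}{\sigma}|\le2.\]
Thus $d(x,y)\le2/5$, and $d\le4/5$ on any two unit vectors of $Y$. By continuity, there are unit vectors $y,y'\in Y$ with $\norm{y+y'}_1=\norm{y-y'}_1$. This common norm is $c=1+t/2$, where $t=d(y,y')\le4/5$. But then
\[ d\Big(\frac{y+y'}{c},\frac{y-y'}{c}\Big)=\frac2c\sum_i\min(|y_i|,|y_i'|)=\frac{2-t}{1+t/2}\ge\frac67>\frac45.\qedhere\]
\end{proof}

\subsection{Complex Case}

The constant $3$ in Theorem~\ref{T:main} is also the best possible.

\begin{proposition}
Let $m\ge9$ and $0\le\delta\le1/6$. If $M:\CC^m\to\RR^n$ does $\delta$-weak phase retrieval, then $n\ge3m-2-2\alpha(m-1)$.
\end{proposition}

\begin{proof}
For $\norm{z}_2=1$, let $\psi(z)=(|z_i|z_i)_{i\in[m]}$, so that $\norm{\psi(z)}_1=1$. Put
\[ f([z])=\big(M(\psi(z)),|z_1|,\ldots,|z_{m-1}|\big)\in\RR^{n+m-1}.\]
Suppose $f([z])=f([z'])$, and let $\sigma$ be the phase pattern for $M(\psi(z))$. The unit vector $v=(|z_i|\sigma_i)_i$ satisfies $|\ip{z}{v}|=|\ip{\psi(z)}{\sigma}|\ge5/6$, and likewise $|\ip{z'}{v}|\ge5/6$. By Bessel's inequality, $z$ and $z'$ are not orthogonal. Proposition~\ref{P:signal} now gives $n+m-1\ge4m-3-2\alpha(m-1)$.
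\end{proof}

\section{Exact Weak Phase Retrieval}\label{s:exact}

In this section, we take $\delta=0$ and work in $\RR^m$. We first show that the number of norms needed jumps at $\delta=0$ when $m$ is large.

\begin{theorem}\label{T:exactlower}
If a locally Lipschitz measurement map $M:\RR^m\to\RR^n$ does $0$-weak phase retrieval, then $n\ge4m/3-O(\log m)$.
\end{theorem}

\begin{proof}
Append $\norm{x}_2$ to $M$, so that $M$ takes values in $\RR^{n+1}$. For Euclidean unit vectors $a,b$, put $F(a,b)=M(a+b)-M(a-b)$. This is odd in each variable. If $F(a,b)=0$, then $a+b$ and $a-b$ are orthogonal, have norm $\sqrt2$, and weakly have the same phase. As observed in \cite{BCGJT}, they must then be disjointly supported. Hence
\begin{equation}\label{E:moduli}
F(a,b)=0\quad\mbox{implies}\quad|a_i|=|b_i|\mbox{ for all }i.
\end{equation}

Let $k=\lceil m/3\rceil$, and let $K$ be the image under $M$ of the vectors of norm $\sqrt2$ with at most $k$ nonzero coordinates. This compact set has Hausdorff dimension at most $k-1$, and so covering dimension at most $k-1$ \cite{HW}. It is covered by the open sets
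\[ V_\sigma=\RR^{n+1}\setminus M\big(\{x:\norm{x}_2=\sqrt2,\ \ip{x}{\sigma}=0\}\big),\qquad\sigma\in\{\pm1\}^m.\]
An open cover of such a set has a finite closed refinement which splits into $k$ classes of pairwise disjoint sets \cite{Os}. So there are finitely many continuous functions $\lambda_\nu\ge0$ on $\RR^{n+1}$, supported in sets $V_{\sigma_\nu}$, whose sum is positive on $K$, and whose indices split into classes $I_1,\ldots,I_k$ with disjoint supports within each class.

Let $S^d$, with $d=m-k-1$, be the unit sphere of the last $m-k$ coordinates. For $a,b\in S^d$, put $w=\frac12(M(a+b)+M(a-b))$ and $c_\nu=\ip{a}{\sigma_\nu}^2-\ip{b}{\sigma_\nu}^2$. Define vectors $\xi,\eta$ supported on the first $k$ coordinates by
\[ \xi_j=\sum_{\nu\in I_j}\lambda_\nu(w)\ip{a}{\sigma_\nu}\max(c_\nu,0),\qquad
\eta_j=\sum_{\nu\in I_j}\lambda_\nu(w)\ip{b}{\sigma_\nu}\max(-c_\nu,0).\]
Then $\xi$ is odd in $a$ and even in $b$, the reverse holds for $\eta$, and $\xi_j\eta_j=0$ for all $j$. If $F(a,b)=0$, then one of $a\pm b$ has at most $(m-k)/2\le k$ nonzero coordinates, so $w\in K$. In that case $\lambda_\nu(w)>0$ for some $\nu$, and $c_\nu=\ip{a+b}{\sigma_\nu}\ip{a-b}{\sigma_\nu}\ne0$. Thus $F(a,b)$, $\xi$ and $\eta$ never vanish together.

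Let $\tilde a$ and $\tilde b$ be the normalizations of $a+\xi$ and $b+\eta$. If $F(\tilde a,\tilde b)=0$, then \eqref{E:moduli} and $\xi_j\eta_j=0$ force $\xi=\eta=0$, and so $F(a,b)=0$. This is impossible. Normalizing $F(\tilde a,\tilde b)$ therefore gives a map $S^d\times S^d\to S^n$ which is odd in each variable. By Theorem~\ref{T:classical}(3) and (4), $n\ge2d-O(\log d)$.
\end{proof}

Still, exact signs are cheaper than signals by a constant factor. We use two more classical facts. By Gale's lemma \cite{Ga}, there is a list of $d+2t$ points of $S^d$ such that each open hemisphere contains at least $t$ of them. Also, if $q\ge2d+2$, then homotopic piecewise linear (PL) embeddings of a compact polyhedron of dimension at most $d$ in a closed PL $q$-manifold are PL ambient isotopic \cite[Chapter 4]{DV}.

\begin{theorem}\label{T:exactupper}
For $m\ge6$, there is an $\ell^\infty$ pooling map on $\RR^m$ which does $0$-weak phase retrieval with $2m-\lfloor(m-6)/7\rfloor\le13m/7+2$ measurements.
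\end{theorem}

\begin{proof}
Put $d=\lfloor(m-6)/7\rfloor$, $q=m-1$ and $n=2q-d$. Triangulate $X=\PP(\RR^m)$ as the quotient of the $\ell^1$ unit sphere.

\medskip
\noindent{\bf Step 1: A generic map.}
Realize $X$ as a subcomplex of a simplex, and let $g:X\to\RR^n$ be the restriction of a generic affine map. The pairs of distinct points with the same image form a set of dimension at most $2q-n=d$. No three noncollinear points have the same image, since $3q<2n$. Three collinear points of $X$ lie in one simplex of $X$, on which $g$ is injective. So each fiber has at most two points.

The images of any $n+1$ vertices are affinely independent. Hence, if two distinct points have the same image, simplices containing them have at least $n+2$ vertices in their union, and at most $d$ in common. A point $x$ which is a limit of both members of such pairs therefore lies in a simplex with at most $d$ vertices. Since $d+q+1<n+2$, the fiber of $x$ is $\{x\}$. It follows that the closure of the set of these pairs is the graph of an involution $\tau$ of a compact polyhedron $N\subset X$ with $\dim N\le d$. The fibers of $g$ are the orbits of $\tau$ and the points outside $N$.

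Triangulate $N$ so that $g|_N$ is simplicial. Then $\tau$ is simplicial, and it acts freely on the subcomplex $N_0$ spanned by the vertices it moves. Each simplex of $N$ is the join of a pointwise fixed simplex and a simplex of $N_0$, either of which may be empty.

\medskip
\noindent{\bf Step 2: A new position for $N$.}
Let $t=2d+2$, and take points $c_1,\ldots,c_{d+2t}\in S^d$ from Gale's lemma. Since $\dim N_0\le d$, there is a continuous $\omega:N_0\to S^d$ with $\omega\circ\tau=-\omega$. By compactness, there is an $\eta>0$ such that
\[ I(v)=\{j:\ip{\omega(v)}{c_j}>\eta\}\]
has at least $t$ elements for every $v\in N_0$. Subdivide $N_0$ equivariantly so that $\omega$ varies by less than $\eta$ on each simplex, and extend the subdivision to $N$ by joins. Then $I(v)\cap I(\tau v')=\emptyset$ whenever $v,v'$ lie in a common simplex of $N_0$. As $d+3t\le m$, there is a set $I_0\subset[m]\setminus[d+2t]$ of size $t$. Put $I(v)=I_0$ for every fixed vertex $v$.

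For each vertex $v$, choose a generic vector $y_v\in\RR^m$ supported on $I(v)$. Any $t$ or fewer of these vectors are linearly independent, because each has at least $t$ free coordinates. Let $\widetilde N$ be the preimage of $N$ in the sphere. Send the two lifts of $v$ to $y_v$ and $-y_v$, and extend linearly over $\widetilde N$. Two simplices have at most $t$ vertices together, so this induces an injective map $h:N\to X$. For $x\in N$, the lines $h(x)$ and $h(\tau x)$ have representatives which agree on $I_0$ and are disjointly supported off $I_0$. So they are aligned.

To make $h$ piecewise linear, subdivide $N$ equivariantly so that each simplex of $\widetilde N$ is sent into a closed orthant, rescale the images of the vertices to $\ell^1$ norm one, and extend linearly again. This preserves injectivity and the signs of the coordinates of each $h(x)$. Both $h$ and the inclusion lift to odd maps $\widetilde N\to S^q$, so they are homotopic because $d<q$. Since $q\ge2d+2$, the map $h$ extends to a PL homeomorphism $H$ of $X$. Every fiber of $f=g\circ H^{-1}$ is aligned.

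\medskip
\noindent{\bf Step 3: The pools.}
The functions $F_j(x)=\norm{x}_1f_j([x])$ are even, continuous, and linear on each chamber of some finite arrangement of hyperplanes $\phi^\perp$. We include the coordinate hyperplanes in the arrangement. Let $M_0(x)=\sum_\phi|\ip{x}{\phi}|$. For large $\lambda$, each $\lambda M_0+F_j$ is positive off the origin and convex across every wall. So it is a polyhedral norm, that is, a maximum of finitely many magnitudes. The $n+2=2m-d$ polyhedral norms
\[\norm{x}_1,\quad M_0(x),\quad\lambda M_0(x)+F_1(x),\quad\ldots,\quad\lambda M_0(x)+F_n(x)\]
determine $f([x])$ for $x\ne0$. Hence they do $0$-weak phase retrieval.
\end{proof}

\section{Concluding Remarks}\label{s:remarks}

We end with a geometric form of the main theorem and with the cases that we leave open.

\begin{remark}
View $\RR P^{m-1}$ as the boundary of the cube $[-1,1]^m$ with antipodal points identified. If $\delta<2/m$ and $[x]\in U_\sigma$, then $\sigma$ gives the right sign, up to a global sign, to every coordinate of modulus one. Two faces of the quotient are disjoint exactly when they prescribe opposite values of some product $x_ix_j$. So the map $f:\RR P^{m-1}\to\RR^{m+3}$ in the proof of Theorem~\ref{T:main} sends disjoint faces to disjoint sets, although an embedding needs dimension $2m-O(\log m)$.
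\end{remark}

\begin{remark}
Lemma~\ref{L:pool} fails for $p=2$, where the pooled measurements are square roots of quadratic forms. Our constructions therefore say nothing about projections, and we do not know whether projections can save a constant factor for every $\delta>0$. We also do not know the true constant between $4/3$ and $13/7$ in Theorems~\ref{T:exactlower} and~\ref{T:exactupper}, or whether $m+4$ can be lowered to the $m+1$ proposed in \cite{BCGJT}.
\end{remark}

\end{document}
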